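# Cyclic Coordinate Updates of Contractions: Exact Rates and Optimal Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed point of an operator $T$ can be computed in place, by updating the $m$ blocks of the variable one after another. If $T$ is a contraction with factor $q$ in a Hilbert norm, the full update has worst-case rate $q$. We ask for the corresponding number for the cyclic update.

We determine it exactly, for every $m$, $q$ and step size $\alpha$. It is the largest modulus of a solution of $|z-1+\alpha|\le\alpha q\lambda(z)$, where $\lambda$ comes from polynomial interpolation at the $m$th roots of unity. The rate holds for all nonlinear contractions, and a multiple of an orthogonal matrix attains it.

The formula extends to update rules with $p$ steps of memory, and we optimize over them. With $\kappa=1/(1-q)\ge2$, the best rule needs $\Theta(\ln m\cdot\min_{j\le p}j\kappa^{1+1/(2j)})$ epochs per digit of accuracy, with absolute constants. For unlimited memory, the optimal rate is the root of an explicit scalar equation.

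## 1. Introduction

Large fixed-point problems are often solved by updating one block of variables at a time. The simplest schedule visits the blocks in a fixed order and uses each new value immediately. This is the nonlinear Gauss–Seidel method, or *cyclic coordinate update*.

Most quantitative results on this method concern minimization. For positive definite quadratics, the cyclic order costs a power of $\ln m$ [12, 16]. For smooth convex functions, worst cases over a given number of blocks and steps have been studied by semidefinite programming [1, 8]. Optimal step sizes are known for certain two-block least-squares problems [13]. For monotone operators, there are cyclic methods that add a correction based on a second evaluation of the operator [15, 18].

For fixed-point problems, the norm matters. A contraction in a weighted maximum norm tolerates any update order [2]. In a Hilbert norm, independent random selection inherits the convergence of the full update [5], but cyclic selection is harder to analyze. Chow, Wu and Yin [4] proved that it converges for nonexpansive $T$ under decreasing step sizes. When $I-T$ is also quasi-$\mu$-strongly monotone, they obtained linear convergence with a fixed step size, at a cost of $O(m\mu^{-3})$ epochs per digit.

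That bound is only sufficient, whereas Banach's theorem gives the exact worst-case rate of the full update. This paper asks: *what is the exact rate in Banach's theorem when the blocks are updated cyclically, and which update rule makes it smallest?*

### 1.1. Problem formulation

Let $\mathcal H=\mathcal H_1\times\cdots\times\mathcal H_m$ be a product of real Hilbert spaces, with $m\ge2$ and $\|x\|^2=\sum_i\|x_i\|^2$. We seek the fixed point $x^*$ of an operator $T:\mathcal H\to\mathcal H$ that satisfies

$$\|Tx-Ty\|\le q\|x-y\|,\qquad\forall x,y\in\mathcal H,\tag{1.1}$$

where $0<q<1$. We write $\kappa=1/(1-q)$. No differentiability or gradient structure is assumed.

### 1.2. Contributions

1. Theorem 3.3 gives the exact worst-case rate for every $m$, every $q$, and every stationary linear update rule. Nonlinear contractions turn out to be no worse than linear ones. As a consequence, we obtain the exact interval of convergent step sizes (Corollary 3.4).

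2. Theorem 3.8 determines the best complexity attainable with $p$ steps of memory, up to absolute constants. It is $\kappa^{3/2}\ln m$ for the algorithm of [4] with the best step size, and $\kappa^{5/4}\ln m$ with one more stored vector. It reaches $\kappa\ln\kappa\ln m$ once $p$ is of order $\ln\kappa$. The rules are explicit. Theorem 3.9 gives the exact optimal rate for unlimited memory.

3. Theorem 3.10 proves the same complexities, with $\kappa=1/\mu$, under the weaker assumptions of [4]. For a fixed order, this replaces their bound $O(m\mu^{-3})$ by the sharp $\Theta(\mu^{-3/2}\ln m)$.

### 1.3. Algorithm

Fix real coefficients $a_1,\dots,a_p$ and $b_1,\dots,b_p$.

> **Algorithm 1** (cyclic coordinate update with memory).
> Given $x^0\in\mathcal H$, set $x^k=u^k=x^0$ for $k<0$.
> For $k=0,1,\dots$ and, within each $k$, for $i=1,\dots,m$, set
> $$u_i^k=\big(T(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_m^k)\big)_i,$$
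> $$x_i^{k+1}=\sum_{j=1}^p\big(a_jx_i^{k+1-j}+b_ju_i^{k+1-j}\big).$$

Each value of $k$ is an *epoch*. We encode the coefficients by

$$a(z)=z^p-\sum_{j=1}^pa_jz^{p-j},\qquad b(z)=\sum_{j=1}^pb_jz^{p-j},\qquad G=\frac ba .$$

We call $G$ a *rule of order $p$* if $a$ and $b$ are coprime and $G(1)=1$. The latter condition says that $\sum_j(a_j+b_j)=1$. By accumulating partial sums, a rule of order $p$ can be run with $p$ stored vectors.

The rules of order one are

$$G_\alpha(z)=\frac{\alpha}{z-1+\alpha},\qquad\text{that is,}\qquad x_i^{k+1}=(1-\alpha)x_i^k+\alpha u_i^k .$$

They give the algorithm of [4] with a fixed order and a fixed step size. Order two includes heavy-ball and optimistic updates.

Throughout, the order of the blocks is fixed, and the same rule is used for all blocks and epochs. Our lower bounds concern this class. They do not apply to schemes that postpone all writes to the end of an epoch, since these reproduce the full update.

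### 1.4. Organization

Section 2 describes our tools and notation. Section 3 proves the results, Section 4 works out examples, and Section 5 concludes.

## 2. Background

We view Algorithm 1 as a feedback loop between $T$ and a linear system, as in [9]. The norm that we place on trajectories is a symmetric multiplier of Zames–Falb type [19], with exponential weights as in [3]. Such multipliers usually give only sufficient conditions. The new point is that one explicit multiplier is exact for all $m$, $q$ and $G$.

Our worst-case matrices are circulants. This part is close to Mathias's computation of the norms of circulant Schur multipliers [10]. Designing algorithms through their transfer functions is also established practice [14, 17]. Here it leads to Szegő's extremal problem [6] and to rational approximation of $|x|$, for which we adapt Newman's geometric nodes and his integral estimate [11].

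### 2.1. Notation and preliminaries

**Assumption 1.** Except in Subsection 3.5, $T$ satisfies (1.1).

Since $G(1)=1$, the algorithm commutes with translations. In proofs we therefore take $x^*=0$.

**Definition 2.1.** The *worst-case rate* of a rule is

$$\operatorname{rate}(G)=\sup_{\mathcal H,\,T,\,x^0}\ \limsup_{k\to\infty}\|x^k-x^*\|^{1/k},$$

with $m$ and $q$ fixed. Let $\rho_p$ be its infimum over rules of order at most $p$, and let $\rho_\infty=\inf_p\rho_p$. Put $N_p=1/(1-\rho_p)$.

For rates in $[1/2,1)$, the number $N_p$ is comparable to the asymptotic number of epochs per digit.

Define

$$\ell(w)=\frac{1+w+\dots+w^{m-1}}m,\qquad\lambda(z)=\sum_{w^m=z}|\ell(w)|,$$

counting roots with multiplicity. Then $w\mapsto\lambda(w^m)$ is the Lebesgue function for interpolation at the $m$th roots of unity. We have

$$m(1-w)\ell(w)=1-w^m,\qquad\sum_{w^m=z}\ell(w)=1.\tag{2.1}$$

The function $\lambda$ is continuous and satisfies $\lambda\ge1$, $\lambda(1)=1$, and $\lambda(z)\le m\max\{1,|z|^{1-1/m}\}$. Hence the set

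$$Z(G)=\{z\in\mathbb C:\ |a(z)|\le q\,|b(z)|\,\lambda(z)\}$$

is compact. It contains the roots of $a$ and does not contain $1$. Put

$$\varrho(G)=\max\{|z|:z\in Z(G)\}.$$

**Proposition 2.2.** *Let $\rho>0$. Then $\varrho(G)<\rho$ if and only if all roots of $a$ lie in $|z|<\rho$ and $q|G|\lambda<1$ on $|z|=\rho$.*

*Proof.* Necessity is immediate. For sufficiency, note that on $|z|>\rho$ the function $|G|\lambda$ is locally a sum of moduli of analytic functions. It is thus subharmonic, and it tends to $0$ at infinity. Apply the maximum principle. ∎

Let $h=\sum_{j=1}^{m-1}1/j$, so that $h\ge1$ and $\ln m\le h\le2\ln m$.

**Lemma 2.3.** *Let $|z|=\rho\in[1/2,1)$. The roots of $w^m=z$ can be labeled $w_0,\dots,w_{m-1}$ so that $d_j=m|1-w_j|$ satisfies*

$$|1-z|\le d_0\le\pi|1-z|,\qquad j\le d_j\le7j\quad(j\ge1).\tag{2.2}$$

*Moreover,*

$$\rho^2\Big(1+\frac h7|1-z|\Big)\le\lambda(z)^2\le\big(1+h|1-z|\big)^2.\tag{2.3}$$

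*Proof.* Write $z=\rho e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and let $r=\rho^{1/m}$. Label the roots so that $w_0=re^{\mathrm i\theta/m}$ and $j\pi/m\le|\arg w_j|\le(j+1)\pi/m$. For $j\ge1$,

$$j\le2m\sqrt r\,\sin\frac{j\pi}{2m}\le d_j\le\ln2+(j+1)\pi\le7j.$$

Multiplying $\ell(w_0)$ by $e^{-\mathrm i(m-1)\theta/(2m)}$ and taking real parts gives

$$1\ge|\ell(w_0)|\ge\rho\,\frac{\sin(\theta/2)}{m\sin(\theta/2m)}\ge\frac{2\rho}\pi .$$

Since $d_j|\ell(w_j)|=|1-z|$ by (2.1), this proves (2.2).

It follows that $\Sigma=\sum_{j\ge1}|\ell(w_j)|$ lies between $h|1-z|/7$ and $h|1-z|$, which gives the upper bound in (2.3). By Parseval's identity, $\sum_j|\ell(w_j)|^2=\frac1m\sum_{d=0}^{m-1}r^{2d}\ge\rho^2$. Hence $\lambda^2\ge\rho^2+2|\ell(w_0)|\Sigma\ge\rho^2(1+\Sigma)$. ∎

For fixed $m$ and bounded $z$, we also have

$$\lambda(z)=1+c_m|1-z|+O\big(|1-|z|^2|+|1-z|^2\big),\qquad c_m=\frac1{2m}\sum_{j=1}^{m-1}\csc\frac{j\pi}m .\tag{2.4}$$

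Indeed, near $z=1$ the function $\ell(w_0)$ is analytic, with value $1$ and real derivative at $1$, and $2\operatorname{Re}(1-z)=1-|z|^2+|1-z|^2$. By (2.1), the other roots contribute $c_m|1-z|+O(|1-z|^2)$.

## 3. Convergence results

Our analysis measures the whole trajectory, including the points inside each epoch. Fix $r>0$. Consider sequences $y=(y^n)_{n\in\mathbb Z}$ in $\mathcal H$ with $y^n=0$ for $n<0$ and $\sum_nr^{-2n}\|y^n\|^2<\infty$. Their transforms $Y(w)=\sum_ny^nw^{-n}$ are square integrable on $|w|=r$, with values in the complexification of $\mathcal H$.

For a continuous weight $\psi\ge0$ on this circle, let

$$\|y\|_\psi^2=\frac1{2\pi}\int_0^{2\pi}\psi(re^{\mathrm i\theta})\,\|Y(re^{\mathrm i\theta})\|^2\,d\theta .$$

We write $Ty=(Ty^n)_n$. A linear $T$ contracts all these norms, but a nonlinear $T$ need not. The key fact is that it does so for the weight

$$\psi_0(w)=m|1-w|$$

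on every circle.

**Lemma 3.1.** *If $T$ is $L$-Lipschitz and $T0=0$, then $\|Ty\|_{\psi_0}\le L\|y\|_{\psi_0}$.*

*Proof.* Write $w=r\zeta$ with $|\zeta|=1$, and let

$$\chi(\zeta)=\frac{\zeta+\zeta^{-1}}{r+r^{-1}} .$$

Then $|\chi|\le1$ and $|1-w|^2=(1+r^2)(1-\chi)$. The binomial series gives

$$\sqrt{1-\chi}=\sum_{j\ge1}\beta_j(1-\chi^j),\qquad\beta_j>0,\quad\sum_j\beta_j=1.$$

It therefore suffices to treat each weight $1-\chi^j$.

Expand $\chi^j=\sum_d\pi_d\zeta^d$. This is a finite sum with $\pi_d=\pi_{-d}\ge0$. Evaluating this Laurent polynomial at $\zeta=r$ gives $\sum_d\pi_dr^d=1$. Hence $\sum_l\pi_{n-l}r^{-n-l}=r^{-2n}$, and Parseval's identity yields

$$\begin{aligned}\|y\|^2_{1-\chi^j}&=\sum_nr^{-2n}\|y^n\|^2-\sum_{n,l}\pi_{n-l}r^{-n-l}\langle y^n,y^l\rangle\\&=\frac12\sum_{n,l\in\mathbb Z}\pi_{n-l}\,r^{-n-l}\,\|y^n-y^l\|^2 .\end{aligned}$$

Applying $T$ multiplies each term of the last sum by at most $L^2$. ∎

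The next lemma handles the linear part of the algorithm and closes the loop.

**Lemma 3.2.** *Let $\rho=r^m$, and suppose that all roots of $a$ lie in $|z|<\rho$. Let $T$ be Lipschitz with $T0=0$. Let $\psi,\psi'$ be strictly positive continuous weights such that $\|Ty\|_\psi\le\|y\|_{\psi'}$ for all $y$. Define*

$$\Gamma(z)=\Big(\sum_{w^m=z}\psi'(w)|\ell(w)|^2\Big)\Big(\sum_{w^m=z}\frac1{\psi(w)}\Big).$$

*If $\gamma^2:=\max_{|z|=\rho}|G|^2\Gamma<1$, then $\|x^k\|\le C\rho^k\|x^0\|$, where $C$ depends only on $m,G,\rho,\psi,\psi'$.*

*Proof.* Let $y^n$ be the vector at which $T$ is evaluated in update number $n=km+i-1$, and let $v=Ty$. Then $y^{km}=x^k$, and for nonnegative indices

$$u_i^k=v_i^{km+i-1},\qquad y_i^{km+i-1-d}=x_i^k\quad(0\le d<m).\tag{3.1}$$

The second line of Algorithm 1 is linear. Together with (3.1), it gives $y=f+\mathcal Kv$. Here $f$ is the response to the initial data when $v=0$, and $\mathcal Kv$ is the response to $v$ with zero initial data. The condition on the roots of $a$ gives $\|f\|_{\psi'}\le C_0\|x^0\|$.

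We next bound $\mathcal K$. Let $v$ be any sequence in our space, and let $\tilde y=\mathcal Kv$. Write $U_i(z)=\sum_{k\ge0}u_i^kz^{-k}$ and $X_i(z)=\sum_{k\ge1}x_i^kz^{-k}$ for the corresponding sequences with zero initial data. By (3.1) and the recursion,

$$U_i(z)=\frac1m\sum_{w^m=z}w^{i-1}V_i(w),\qquad X_i=GU_i,\qquad\tilde Y_i(w)=m\,w^{1-i}\ell(w)X_i(w^m).$$

All roots of $w^m=z$ have the same modulus. So for each of them,

$$\|\tilde Y_i(w)\|\le|G(z)|\,|\ell(w)|\sum_{\hat w^m=z}\|V_i(\hat w)\|.$$

The Cauchy–Schwarz inequality now gives

$$\sum_{w^m=z}\psi'(w)\|\tilde Y_i(w)\|^2\le|G(z)|^2\,\Gamma(z)\sum_{w^m=z}\psi(w)\|V_i(w)\|^2 .$$

Summing over $i$ and integrating over $|z|=\rho$, we obtain $\|\mathcal Kv\|_{\psi'}\le\gamma\|v\|_\psi$.

We do not yet know that the actual trajectory has finite norm. Define $y_{(0)}=0$ and $y_{(j+1)}=f+\mathcal K(Ty_{(j)})$. By induction,

$$\|y_{(j)}\|_{\psi'}\le\frac{\|f\|_{\psi'}}{1-\gamma}.$$

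The entry $(\mathcal Kv)^n$ depends only on $v^0,\dots,v^{n-1}$. Hence $y_{(j)}^n=y^n$ for $n<j$. It follows that

$$(\min\psi')^{1/2}\,r^{-n}\|y^n\|\le\frac{C_0\|x^0\|}{1-\gamma}$$

for all $n$. Take $n=km$. ∎

### 3.1. The exact rate

**Theorem 3.3.** *For every $m\ge2$, $q\in(0,1)$ and rule $G=b/a$,*

$$\operatorname{rate}(G)=\varrho(G)=\max\big\{|z|:\ |a(z)|\le q\,|b(z)|\,\lambda(z)\big\}.$$

*More precisely:*

*(i) For every $\rho>\varrho(G)$ there is $C=C(m,q,G,\rho)$ such that $\|x^k-x^*\|\le C\rho^k\|x^0-x^*\|$ for all $\mathcal H$, $T$, $x^0$ and $k$.*

*(ii) For every nonzero $z\in Z(G)$ there is a multiple $T$ of an orthogonal matrix on $(\mathbb R^2)^m$, with $\|T\|\le q$, and a point $x^0$ such that $\limsup_k\|x^k\|^{1/k}\ge|z|$. If $G=G_\alpha$, then $z$ is an eigenvalue of the map $x^k\mapsto x^{k+1}$.*

*Proof.* (i) Decreasing $\rho$ slightly if necessary, assume $\rho\ne1$. Then $\psi_0$ is strictly positive on $|w|=r$. By Lemma 3.1, we may take $\psi=\psi_0$ and $\psi'=q^2\psi_0$ in Lemma 3.2. By (2.1), $\psi_0(w)|\ell(w)|=|1-z|$ when $w^m=z$. Therefore

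$$\Gamma(z)=q^2|1-z|\lambda(z)\cdot\frac{\lambda(z)}{|1-z|}=q^2\lambda(z)^2 .$$

Proposition 2.2 verifies the remaining hypotheses of Lemma 3.2.

(ii) Identify $\mathbb R^2$ with $\mathbb C$. For a polynomial $t(w)=\sum_{d=0}^{m-1}t_dw^d$, define

$$(Tx)_i=\sum_{d=0}^{m-1}t_dx_{i+d},$$

with indices modulo $m$. This circulant is normal, and its eigenvalues are $t(\xi)$ for $\xi^m=1$. We may prescribe them freely, and Lagrange interpolation gives $t(w)=\sum_\xi t(\xi)\ell(w/\xi)$.

Fix $w$ with $w^m=z$. We have $b(z)\ne0$ by coprimality, and $\ell(w/\xi)\neq0$ because $z\ne1$. Choose

$$t(\xi)=\frac{a(z)}{b(z)\lambda(z)}\cdot\frac{\overline{\ell(w/\xi)}}{|\ell(w/\xi)|}.$$

These numbers have a common modulus, which is at most $q$. Also $t(w)=a(z)/b(z)$.

Split $T=T_-+T_+$, where $T_-$ is the strictly lower triangular part. Then $u^k=T_-x^{k+1}+T_+x^k$. The vector $e=(w,w^2,\dots,w^m)$ satisfies

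$$(zT_-+T_+)e=t(w)e .$$

Thus $A(\zeta)=a(\zeta)I-b(\zeta)(\zeta T_-+T_+)$ is singular at $\zeta=z$. For $G=G_\alpha$, the identity $A(z)e=0$ says that one epoch maps $e$ to $ze$.

For a general rule, the sequences $x^k-x^0$ and $u^k-x^0$ obey the linear recursion with zero initial data. So $\Xi(\zeta)=\sum_{k\ge0}(x^{k+1}-x^k)\zeta^{-k}$ satisfies, for large $|\zeta|$,

$$A(\zeta)\,\Xi(\zeta)=\zeta\,b(\zeta)\,(T-I)x^0 .$$

As $T-I$ is invertible, we can choose $x^0$ with $(T-I)x^0$ outside the range of $A(z)$. If $\limsup_k\|x^k\|^{1/k}<|z|$, the identity would extend analytically to $\zeta=z$, a contradiction. ∎

**Remark 1.** When $z$ is real, scalar blocks suffice in (ii). The roots $w/\xi$ are then closed under conjugation, so each $t_dw^d=\frac1m\sum_\xi t(\xi)(w/\xi)^d$ is real. With the unitary matrix $D=\operatorname{diag}((w/|w|)^i)$, the matrix $D^{-1}TD$ is real. This change of variables preserves the triangular splitting.

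### 3.2. Fixed step size

Gronwall [7] determined the Lebesgue constant of the roots of unity:

$$\Lambda_m:=\max_{|z|=1}\lambda(z)=\lambda(-1)=\frac1m\sum_{j=1}^m\csc\frac{(2j-1)\pi}{2m}.$$

**Corollary 3.4.** *The rule $G_\alpha$ converges for every $T$ satisfying (1.1) and every $x^0$ if and only if*

$$0<\alpha<\bar\alpha:=\frac2{1+\sqrt{1+4B}},\qquad B=\max_{|z|=1,\ z\ne1}\frac{q^2\lambda(z)^2-1}{|1-z|^2}.$$

*In particular, the unit step size always converges if and only if $q\Lambda_m<1$. This last condition is necessary even for real $m\times m$ matrices with scalar blocks.*

*Proof.* By Theorem 3.3, including its eigenvalue statement, convergence for all data is equivalent to $\varrho(G_\alpha)<1$. In Proposition 2.2, the condition on the root of $a$ is $0<\alpha<2$. We use the identity

$$|z-1+\alpha|^2=\alpha^2-\alpha(1-|z|^2)+(1-\alpha)|1-z|^2 .\tag{3.2}$$

It turns the condition on the unit circle into $(1-\alpha)/\alpha^2>B$. Taking $z=-1$ shows that $B>-1/4$, and solving for $\alpha$ gives the first claim.

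For $\alpha=1$, the condition on the unit circle is $q\Lambda_m<1$. If it fails, then $-1\in Z(G_1)$ and Remark 1 applies. ∎

**Corollary 3.5.** *For fixed $m$ and $q\to1$,*

$$\bar\alpha\sim\frac1{c_m}\sqrt{\frac2\kappa},\qquad N_1\sim\Big(\frac32\Big)^{3/2}c_m\,\kappa^{3/2}.$$

*The step size $\bar\alpha/\sqrt3$ is asymptotically optimal.*

*Proof.* Let $\alpha=\beta/\sqrt\kappa$, with $\beta$ in a compact subset of $(0,\infty)$. Put $\varepsilon=1-|z|^2$ and $t=|1-z|/\alpha$. On $Z(G_\alpha)$ we have $t\le1+\lambda(z)\le1+m(1+\alpha t)$, so $t$ is bounded for small $\alpha$.

For bounded $t$, formulas (2.4) and (3.2) show that $z\in Z(G_\alpha)$ is equivalent to an inequality of the form

$$\frac\varepsilon\alpha\ge\frac2\kappa-2c_m\alpha t+t^2+O\big(|\varepsilon|+\alpha t^2+\alpha^3\big).$$

Minimizing over $t$ gives $\varepsilon\ge2\alpha/\kappa-c_m^2\alpha^3-O(\alpha^4)$ on $Z(G_\alpha)$.

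Conversely, take $z$ with $|1-z|=c_m\alpha^2$ and $\varepsilon=2\alpha/\kappa-c_m^2\alpha^3+C\alpha^4$. Such a point exists because $\varepsilon=O(\alpha^3)$. It belongs to $Z(G_\alpha)$ if $C$ is a large constant and $\alpha$ is small. Hence

$$1-\varrho(G_\alpha)=\Big(\beta-\frac{c_m^2\beta^3}2\Big)\kappa^{-3/2}+O(\kappa^{-2}).$$

The bracket vanishes at $\beta=\sqrt2/c_m$ and is largest at $\beta=\sqrt{2/3}/c_m$. Large values of $\beta$ are excluded by Corollary 3.4. Small values are not optimal, since $1-\alpha/\kappa\in Z(G_\alpha)$. ∎

### 3.3. Finite memory

For $\rho\in[1/2,1)$ we use the variables

$$s=\frac{z-\rho}{z+\rho},\qquad\delta=\frac{1-\rho}{1+\rho}.$$

The region $|z|>\rho$, with infinity included, becomes $\operatorname{Re}s>0$, and $z=1$ becomes $s=\delta$. On $|z|=\rho$ we have $s=\mathrm i\omega$ and

$$|1-z|=(1+\rho)\sqrt{\frac{\delta^2+\omega^2}{1+\omega^2}}.\tag{3.3}$$

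By (2.3), a good rule must compensate for a corner of the form $|\omega|$. The first lemma does this with geometrically spaced poles. The second limits what any rational function can do.

**Lemma 3.6.** *Let $K,\nu\ge1$ and $p\ge1$. Set*

$$R=(2\nu)^{1/(2p)},\qquad\Delta=3KR,\qquad\delta=\frac1{14pKR\nu},\qquad\rho=\frac{1-\delta}{1+\delta}.$$

*Let $\tau_1=1$ and $\tau_j=KR^{2j-1}$ for $2\le j\le p$. Define*

$$\Phi(s)=\prod_{j=1}^p\frac{1+\tau_js}{1+(\tau_j+\Delta)s},\qquad G(z)=\frac{\Phi(s)}{z\,\Phi(\delta)}.$$

*Then $G$ is a rule of order at most $p$ with all poles in $|z|<\rho$, and*

$$|G(z)|\Big(1+\frac K2|1-z|\Big)\le e^{1/\nu}\qquad\text{on }|z|=\rho.$$

*Proof.* We have $1+\tau s=((1+\tau)z+(1-\tau)\rho)/(z+\rho)$. Since $\tau_1=1$, the factor $z$ cancels in $G$. What remains is a quotient of polynomials of degrees $p-1$ and $p$, with poles in $(0,\rho)$ and $G(1)=1$.

By symmetry, let $\omega\ge0$, and put $\sigma=\omega/\sqrt{1+\omega^2}$. We claim that

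$$|\Phi(\mathrm i\omega)|\,(1+K\sigma)\le1+R^{-2p}.\tag{3.4}$$

Write $|\Phi(\mathrm i\omega)|^{-2}=\prod_jQ_j$, where

$$Q_j=\frac{1+(\tau_j+\Delta)^2\omega^2}{1+\tau_j^2\omega^2}\ge1 .$$

There are three cases.

- If $K\omega\ge R^{-2}$, then $K\sigma\ge R^{-2}/\sqrt2$. Hence $Q_1\ge1+9R^2K^2\sigma^2\ge(1+K\sigma)^2$.
- If $R^{-2j}\le K\omega\le R^{2-2j}$ for some $2\le j\le p$, then $\tau_j\omega\in[1/R,R]$ and $K\omega\le1$. Hence
$$Q_j\ge1+\Delta\omega\,\frac{2\tau_j\omega}{1+\tau_j^2\omega^2}\ge1+3K\omega\ge(1+K\sigma)^2.$$
- If $K\omega\le R^{-2p}$, then (3.4) follows from $|\Phi(\mathrm i\omega)|\le1$.

This proves (3.4). By (3.3), $1+\frac K2|1-z|\le e^{K\delta}(1+K\sigma)$. We also have $1/\Phi(\delta)\le e^{p\Delta\delta}$ and $1/\rho\le e^{3\delta}$. The logarithm of the quantity to be bounded is therefore at most

$$(K+p\Delta+3)\delta+R^{-2p}\le7pKR\delta+\frac1{2\nu}=\frac1\nu .\qquad∎$$

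**Lemma 3.7.** *Let $g=P/Q$, where $P$ is an even and $Q\ne0$ an odd real polynomial, both of degree at most $n$. For every $L\ge0$,*

$$\int_{\{\omega>0:\ 1\le g(\omega)\le e^L\}}\frac{d\omega}\omega\le n(L+2).$$

*Proof.* The function

$$\varphi(x)=\frac2{\pi^2}\ln\Big|\frac{e^x+1}{e^x-1}\Big|=\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-j|x|}}j$$

is an even probability density. The series shows that $\int_x^\infty\varphi\le\varphi(x)$ for $x\ge0$. Thus, for $0\le x\le L$,

$$1\le\int_0^L\varphi(x-t)\,dt+\varphi(x)+\varphi(x-L).\tag{3.5}$$

Fix $t\in\mathbb R$, and let $\zeta_j$ be the roots of the nonzero polynomial $P-e^tQ$. There are at most $n$ of them. By parity, for almost every $\omega>0$,

$$\Big|\frac{g(\omega)+e^t}{g(\omega)-e^t}\Big|=\prod_j\Big|\frac{\omega+\zeta_j}{\omega-\zeta_j}\Big|\le\prod_j\frac{\omega+|\zeta_j|}{\big|\omega-|\zeta_j|\big|}.$$

Where $g>0$, this says that $\varphi(\ln g-t)\le\sum_{\zeta_j\ne0}\varphi(\ln\omega-\ln|\zeta_j|)$. Therefore

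$$\int_{\{\omega>0:\ g>0\}}\varphi(\ln g(\omega)-t)\,\frac{d\omega}\omega\le n .$$

Now put $x=\ln g(\omega)$ in (3.5) and integrate. ∎

**Theorem 3.8.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$, $p\ge1$ and $\kappa\ge2$,*

$$c\,\ln m\ \min_{1\le j\le p}j\,\kappa^{1+\frac1{2j}}\ \le\ N_p\ \le\ C\,\ln m\ \min_{1\le j\le p}j\,\kappa^{1+\frac1{2j}} .$$

*Proof. Upper bound.* Apply Lemma 3.6 with order $j\le p$, $K=2h$ and $\nu=\kappa$. By (2.3), $q|G|\lambda\le qe^{1/\kappa}<1$ on $|z|=\rho$. Proposition 2.2 and Theorem 3.3 give

$$N_p\le\frac1{1-\rho}\le\frac1\delta=28\,h\,j\,\kappa\,(2\kappa)^{1/(2j)} .$$

*Lower bound.* Let $G$ have order at most $p$, and suppose $\varrho(G)<\rho<1$. The function $F=zG(z)$ is analytic on $|z|\ge\rho$, including infinity, and equals $1$ at $z=1$. On the circle, $|F|<\rho/(q\lambda)\le\rho/q$. So the maximum principle gives $\rho>q\ge1/2$.

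Regard $F$ as a real rational function of $s$, of degree at most $p$. By (2.3),

$$q^2|F(\mathrm i\omega)|^2\le\Big(1+\frac h7|1-z|\Big)^{-1}.\tag{3.6}$$

Put $D=1/(h\delta)$. Since $1/(1-\rho)\ge hD/2$, it suffices to bound $D$ from below.

As $|1-z|\ge\delta$ on the circle, the maximum principle and (3.6) give $h\delta/7\le q^{-2}-1\le6/\kappa$. Thus $D\ge\kappa/42$, which settles the case $\kappa\le42^2$. Assume from now on that $\kappa>42^2$, so that $D\ge\sqrt\kappa$.

Let $\Theta(\omega)=1-q^2|F(\mathrm i\omega)|^2\ge0$. This is a quotient of even polynomials of degree at most $2p$. Hence

$$g(\omega)=\frac{8\,\Theta(\omega)}{h\omega}$$

satisfies the hypothesis of Lemma 3.7 with $n=2p+1$. For $0<\omega\le1/h$, formula (3.3) gives $|1-z|\ge\omega$. Then (3.6) gives $\Theta\ge h\omega/8$, that is, $g\ge1$.

Since $|F|^2$ is bounded and subharmonic in the half-plane and $F(\delta)=1$,

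$$\frac2\pi\int_0^\infty\Theta(\omega)\,\frac{\delta\,d\omega}{\delta^2+\omega^2}\le1-q^2\le\frac2\kappa .$$

Using $\omega^{-2}\le2/(\delta^2+\omega^2)$ for $\omega\ge\delta$, we obtain

$$\ln D\le\int_\delta^{1/h}g(\omega)\,\frac{d\omega}\omega\le M:=\frac{16\pi D}\kappa .\tag{3.7}$$

In particular, $D\ge\kappa\ln\kappa/(32\pi)$. If $p\ge\frac1{18}\ln\kappa$, this proves the claim, because $j=\lceil\frac1{18}\ln\kappa\rceil$ satisfies $j\le p$ and $j\kappa^{1/(2j)}=O(\ln\kappa)$.

Now let $p<\frac1{18}\ln\kappa$, so that $3n<\ln D$. Define $L$ by $e^L=\max\{1,M/n\}$. By (3.7), the part of $[\delta,1/h]$ where $g>e^L$ has $d\omega/\omega$-measure at most $n$. Lemma 3.7 bounds the rest, and so

$$\ln D\le n(L+3).$$

This forces $L>0$. Therefore $D\le\big(16\pi e^3D/(n\kappa)\big)^n$, which rearranges to

$$D\ge\Big(\frac{n\kappa}{16\pi e^3}\Big)^{1+\frac1{2p}}\ge(16\pi e^3)^{-3/2}\,p\,\kappa^{1+\frac1{2p}} .\qquad∎$$

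### 3.4. Unlimited memory

Without a bound on the order, the design problem can be solved exactly.

**Theorem 3.9.** *The rate $\rho_\infty$ is the unique solution $\rho\in(0,1)$ of*

$$\ln\frac\rho q=\frac1{2\pi}\int_0^{2\pi}\frac{1-\rho^2}{|1-\rho e^{\mathrm i\theta}|^2}\,\ln\lambda(\rho e^{\mathrm i\theta})\,d\theta .\tag{3.8}$$

*It satisfies $q<\rho_\infty<1$. For fixed $m$ and $q\to1$,*

$$N_\infty\sim\frac2\pi\,c_m\,\kappa\ln\kappa .$$

*Proof.* Let $J(\rho)$ be the right side of (3.8) minus the left side. We first show that a rule with $\varrho(G)<\rho$ exists if and only if $J(\rho)<0$.

Given such a rule, define $F$ by $F(\rho/z)=zG(z)$. It is analytic on the closed unit disk, with $F(\rho)=1$. On the boundary, $|F(e^{\mathrm i\theta})|<\rho/(q\lambda(\rho e^{\mathrm i\theta}))$. The Poisson inequality for $\ln|F|$ at the point $\rho$ gives $J(\rho)<0$.

Conversely, let $J(\rho)<-2\varepsilon<0$. The function $\ln\lambda(\rho e^{\mathrm i\theta})$ is continuous and even. So it is uniformly within $\varepsilon$ of $\operatorname{Re}Q(e^{\mathrm i\theta})$ for some real polynomial $Q$. The entire function $F_0=\exp(Q(\rho)-Q)$ has $F_0(\rho)=1$, and

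$$\ln\frac{q\,|F_0(e^{\mathrm i\theta})|\,\lambda(\rho e^{\mathrm i\theta})}\rho\le J(\rho)+2\varepsilon<0 .$$

The strict inequality persists for a Taylor polynomial $F$ of $F_0$ of high degree, normalized so that $F(\rho)=1$. Then $G(z)=F(\rho/z)/z$ is a rule, and $\varrho(G)<\rho$ by Proposition 2.2.

Next we show that $J$ is strictly decreasing. The function $\ln\lambda(z)-(1-\frac1m)\ln|z|$ is subharmonic for $z\ne0$ and bounded near infinity. Let $\Psi_\rho$ be the bounded harmonic function on $|z|>\rho$ with the same boundary values. By the maximum principle, $\Psi_\rho(1)$ is nonincreasing in $\rho$. The claim follows from

$$J(\rho)=\ln q-\tfrac1m\ln\rho+\Psi_\rho(1).$$

We have $J(q)>0$, since $\lambda\ge1$ everywhere and, by (2.1), $\lambda>1$ on the negative axis. Also, $J$ is continuous and tends to $\ln q<0$ as $\rho\to1$. So $J$ has a unique zero. It lies in $(q,1)$ and equals $\rho_\infty$.

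Finally, put $\varepsilon=1-\rho_\infty$, which tends to $0$ as $q\to1$. Inserting (2.4) into (3.8) gives

$$\ln\frac1q=\frac{c_m(1-\rho_\infty^2)}{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-\rho_\infty e^{\mathrm i\theta}|}+O(\varepsilon)=\frac{2c_m}\pi\,\varepsilon\ln\frac1\varepsilon+O(\varepsilon).$$

Solving for $1/\varepsilon$ completes the proof. ∎

### 3.5. Quasi-strongly monotone operators

We now replace Assumption 1 by the assumptions under which [4] proves linear convergence.

**Assumption 2.** $T$ is nonexpansive and has a fixed point $x^*$. For some $\mu\in(0,1/2]$, the operator $S=I-T$ satisfies $\langle Sx,x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$.

**Theorem 3.10.** *If the supremum in Definition 2.1 is taken over the operators satisfying Assumption 2, then Theorem 3.8 remains true with $\kappa=1/\mu$.*

*Proof.* Every $(1-\mu)$-contraction satisfies Assumption 2, so the lower bound carries over.

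For the upper bound, let $\tilde T=\frac12(I+T)$. Running the rule $b/a$ on $\tilde T$ is the same as running $b/(2a-b)$, a rule of the same order, on $T$. We may thus work with $\tilde T$, which is nonexpansive.

Nonexpansiveness of $T$ gives $\|Sx\|^2\le2\langle Sx,x\rangle$. Hence

$$\|\tilde Tx\|^2\le\|x\|^2-\tfrac12\langle Sx,x\rangle\le q^2\|x\|^2,\qquad q^2:=1-\frac\mu2\ge\frac34 .$$

Set $\eta=(1-q^2)/(2h)$, and take

$$\psi=\psi_0+\eta,\qquad\psi'=\psi_0+q^2\eta .$$

Lemma 3.1 with $L=1$ and Parseval's identity show that $\|\tilde Ty\|_\psi\le\|y\|_{\psi'}$.

Let $|z|\in[1/2,1)$. By (2.2), $|\ell(w_j)|\le d_0/d_j$ for all $j$, and $\eta\le1\le d_j$ for $j\ge1$. Therefore

$$\begin{aligned}\Gamma(z)&\le\big(d_0+q^2\eta+2hd_0^2\big)\Big(\frac1{d_0+\eta}+h\Big)\\&\le\big(q^2+4hd_0\big)\big(1+h\eta+hd_0\big)\\&\le\frac{q^2(3-q^2)}2\,(1+6hd_0)(1+hd_0)\\&\le q\,\big(1+13h|1-z|\big)^2 .\end{aligned}$$

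The second line uses $(d_0+q^2\eta)/(d_0+\eta)\le q^2+(1-q^2)d_0/\eta$. The last uses $q(3-q^2)\le2$ and $d_0\le\pi|1-z|$.

Take the rule of Lemma 3.6 with order $j\le p$, $K=26h$ and $\nu=8/\mu$. On $|z|=\rho$ it satisfies $|G|^2\Gamma\le qe^{\mu/4}<1$. Lemma 3.2 gives convergence at rate $\rho$, and $1/(1-\rho)=O(h\,j\,\mu^{-1-1/(2j)})$. ∎

## 4. Examples

### 4.1. Two blocks

For $m=2$ we have $\lambda(z)^2=\frac12(1+|z|+|1-z|)$. With the unit step size, Theorem 3.3 gives

$$\operatorname{rate}(G_1)=\frac{q^2+q\sqrt{q^2+4}}2 .$$

Corollary 3.4 gives the largest step size as

$$\bar\alpha=\begin{cases}\dfrac2{1+\sqrt2\,q},&q^2\le\frac23,\\[3mm]\dfrac{4\sqrt{1-q^2}}{\big(1+\sqrt{1-q^2}\big)^2},&q^2\ge\frac23.\end{cases}$$

### 4.2. Three blocks

Here $\Lambda_3=5/3$. So the unit step size converges for every nonlinear contraction with $q<3/5$, in any dimension. At $q=3/5$, the construction of Theorem 3.3 with $z=w=-1$ gives

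$$T=\frac15\begin{pmatrix}-2&1&-2\\-2&-2&1\\1&-2&-2\end{pmatrix}.$$

This is $3/5$ times an orthogonal matrix. One epoch maps $(1,-1,1)$ to its negative, so the iteration cycles.

### 4.3. Many blocks

Fix $\alpha\in(0,2)$ and $q$, and let $m\to\infty$. For $r>1$, formula (2.1) and Gauss's integral for the arithmetic–geometric mean give, uniformly on $|z|=r^m$,

$$q|G_\alpha(z)|\lambda(z)\longrightarrow\frac{\alpha q}{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-re^{\mathrm i\theta}|}=\frac{\alpha q}{\operatorname{AGM}(r-1,r+1)} .$$

By Proposition 2.2 and Theorem 3.3, $\operatorname{rate}(G_\alpha)^{1/m}$ tends to the unique $r_*>1$ with

$$\operatorname{AGM}(r_*-1,r_*+1)=\alpha q .$$

The Lipschitz bound for one epoch in [4] is exponential in $m$. This example shows that exponential growth does occur and can persist from epoch to epoch, with exact base $r_*$.

## 5. Conclusion

We have computed the worst-case rate of cyclic coordinate updates over all Hilbert-norm contractions, for every number of blocks and every stationary linear rule. The formula gives the exact range of step sizes. It also shows that memory lowers the complexity from $\kappa^{3/2}\ln m$ to $\kappa\ln\kappa\ln m$, and no further. Exact rates remain open for orders that change between epochs, and for scalar blocks when the extremal point of $Z(G)$ is not real.
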